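\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,geometry,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}

\title{The range and the kernel of the $1/n$-expansion for GSE and GOE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Consider the Gaussian $\beta$-ensemble with $\beta\ne2$, scaled to $[-2,2]$, and even entire test functions of growth at most order two and type $\sigma$. We prove that the $1/n$-expansions of the mean linear statistics are precisely the power series that converge for $|n|>\max(2,4/\beta)\sigma$, and that the test functions with zero expansion form a space of dimension exactly $\lfloor2\sigma\rfloor$. So the expansion determines such a function below type $1/2$, but not at type $1/2$. For GSE, the means at the sizes $\sigma<n\le2\sigma$ are finite and can be prescribed independently of the whole expansion. For GUE we construct explicit test functions whose mean is nonzero for exactly one $n$.
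\end{abstract}
\maketitle

\section{Main results}
Our purpose is to find the limits of convergent $1/n$-expansions for the Gaussian Symplectic and Orthogonal Ensembles, by constructing and counting the test functions that the expansion does not see.

For $\beta>0$ let $x_1,\dots,x_n$ have joint density proportional to
\[
\prod_{i<j}|x_i-x_j|^{\beta}\exp\Bigl(-\frac{\beta n}{4}\sum_i x_i^2\Bigr),
\qquad\text{and put}\qquad
M_n(g)=\frac1n\,\mathbb{E}\sum_{i=1}^n g(x_i).
\]
The values $\beta=1,2,4$ give GOE, GUE and GSE, with limiting spectrum $[-2,2]$. Only the even part of $g$ contributes. For $\sigma\ge0$ let $\cE_\sigma$ be the space of even entire functions with $\limsup_{|x|\to\infty}|x|^{-2}\log|g(x)|\le\sigma$, where $x\in\C$. We call the least such $\sigma\ge0$ the \emph{type} $\sigma_g$ of $g$, so functions of order less than two have type $0$. The mean $M_n$ is finite on all of $\cE_\sigma$ if and only if $n>4\sigma/\beta$. We set $1/0=\infty$ and
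\[
\kappa=\max\{2,\,4/\beta\}.
\]

\begin{theorem}\label{thm:main}
Let $\beta\ne2$ and $\sigma\ge0$.
\begin{enumerate}
\item[(i)] For each $g\in\cE_\sigma$ there is a unique power series $F_g(t)=\sum_j c_j(g)t^j$, convergent for $|t|<1/(\kappa\sigma)$, such that $M_n(g)=F_g(1/n)$ for all $n>\kappa\sigma$.
\item[(ii)] Every power series convergent for $|t|<1/(\kappa\sigma)$ equals $F_g$ for some $g\in\cE_\sigma$.
\item[(iii)] The space $\{g\in\cE_\sigma:F_g=0\}$ has dimension exactly $\lfloor2\sigma\rfloor$.
\end{enumerate}
\end{theorem}

For GOE the range $n>4\sigma$ in (i) is the whole range in which all means exist. For GSE the means exist for $n>\sigma$, while (i) requires $n>2\sigma$. In the gap the expansion carries no information at all.

\begin{theorem}\label{thm:free}
Let $\beta>2$, $\sigma>0$, and let $I$ be the set of integers $n$ with $4\sigma/\beta<n\le2\sigma$. For any power series $F$ convergent for $|t|<1/(2\sigma)$ and any complex numbers $(\xi_n)_{n\in I}$, there is $g\in\cE_\sigma$ such that
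\[
F_g=F\qquad\text{and}\qquad M_n(g)=\xi_n\quad\text{for all }n\in I.
\]
\end{theorem}

Thus, for $n\in I$, no summation method, linear or not, recovers $M_n(g)$ from the coefficients $c_j(g)$ on $\cE_\sigma$.

\begin{corollary}\label{cor}
Let $\beta\ne2$.
\begin{enumerate}
\item[(a)] If $g\in\cE_\sigma$ with $\sigma<1/2$, and $M_n(g)=0$ for infinitely many $n$, then $g=0$.
\item[(b)] For every integer $m\ge1$ there is an even entire function $g$ of type exactly $m/2$ with $F_g=0$. If $\beta>2$, it can be chosen so that $M_m(g)=1$ and $M_n(g)=0$ for all $n>m$.
\item[(c)] If $g$ is even, entire, of finite type, and $2\sigma_g$ is not a positive integer, then the radius of convergence of $F_g$ is exactly $1/(\kappa\sigma_g)$.
\end{enumerate}
\end{corollary}

By (b), the exceptions in (c) do occur, and a GSE expansion can converge to the wrong value. Our last result treats functions bounded on $\R$, for which all means exist. It shows that even for them the assumption of finite type cannot be replaced by any weaker growth bound.

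\begin{theorem}\label{thm:bounded}
Let $\chi:[0,\infty)\to(0,\infty)$ be nondecreasing and unbounded. Let $\mathcal B_\chi$ be the set of even entire functions that are bounded on $\R$ and satisfy $|g(x)|\le\exp(|x|^2\chi(|x|))$ on $\C$.
\begin{enumerate}
\item[(i)] Let $\beta=2$. For every $m\ge1$ there is $u_m\in\cE_{m/2}$, bounded on $\R$, with $M_n(u_m)=\delta_{nm}$ for all $n\ge1$. There is also $g\in\mathcal B_\chi$ with $0<M_n(g)\le e^{-n}$ for all $n\ge1$. Its expansion is zero, and gives the wrong value for every $n$.
\item[(ii)] Let $\beta\ne2$. There is $g\in\mathcal B_\chi$ such that $M_n(g)$ has an asymptotic expansion in powers of $1/n$ with zero radius of convergence.
\end{enumerate}
\end{theorem}

\section{Introduction and Preliminaries}
U.~Haagerup and S.~Thorbj{\o}rnsen computed the moment generating function of GUE \cite{HT} and used it to expand $M_n(g)$ asymptotically for smooth $g$ \cite{HT2}. For $\beta$-ensembles and analytic data, asymptotic expansions were proved by G.~Borot and A.~Guionnet \cite{BG}, and their Gaussian coefficients were studied by N.~Witte and P.~Forrester \cite{WF}. C.-F.~Chen, J.~Garza-Vargas and R.~van Handel \cite{CGH} treated smooth functions for the classical ensembles.

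O.~Kopelevitch \cite{K} proved that the GUE expansion converges when $g$ has finite type and $n$ exceeds a threshold depending on the type, and asked about $\beta$-ensembles. He noted that for infinite type the means may be infinite. Y.~Naprienko \cite{N} gave convergent series for GSE and GOE, for the same functions and unspecified thresholds, by reduction to GUE. The terms of those series involve a solution of a differential equation that depends on $n$.

One would like to improve these results to series with coefficients independent of $n$, valid for as many $n$ and $g$ as possible. Such a series can only be the asymptotic expansion, and our theorems say how far the improvement can go. They make no claim against series with $n$-dependent coefficients. Rather, Theorem~\ref{thm:free} shows that for GSE this dependence cannot be removed when $\sigma<n\le2\sigma$.

Part (i) of Theorem~\ref{thm:main} is preliminary. The main results are parts (ii) and (iii) and Theorem~\ref{thm:free}; we know of no earlier work on the range or the kernel. The restriction $\beta\ne2$ is necessary. For GUE, $M_n(x^{2k})$ is a polynomial of degree at most $k/2$ in $n^{-2}$, so odd powers of $1/n$ never occur, and the kernel contains an infinite-dimensional space of polynomials, starting with $x^2-1$.

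The proof goes as follows. In Section~\ref{SectionMoments} we find the asymptotics of high moments when the dimension is a fixed complex number. In Section~\ref{SectionKernel} we deduce that, in a suitable basis, $g\mapsto F_g$ is a compact perturbation of a Toeplitz operator. Its index $\lfloor2\sigma\rfloor$ is the number of zeros of $1/\Gamma(1+z)$ in the disc $|z|\le2\sigma$. In Section~\ref{SectionBounded} we prove Theorem~\ref{thm:bounded}. The appendix lists the facts on Jack polynomials that we use.

Until Section~\ref{SectionBounded} we assume $\beta\ne2$ and put
\[
\theta=\min\{\beta/2,\,2/\beta\}\in(0,1).
\]
Let $\langle\cdot\rangle$ be the normalized average over $\R^n$ with weight $\prod_{i<j}|y_i-y_j|^{2\theta}e^{-\sum y_i^2/2}$. Let $p_r=\sum_iy_i^r$, so that $p_0=n$. For polynomials $f_1,\dots,f_n$, integration by parts gives
\begin{equation}\label{parts}
\Bigl\langle\sum_iy_if_i\Bigr\rangle
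=\Bigl\langle\sum_i\partial_if_i+2\theta\sum_{i\ne j}\frac{f_i}{y_i-y_j}\Bigr\rangle.
\end{equation}
The following fact is standard.

\begin{lemma}\label{lem:poly}
There is a polynomial $Q_k$ of degree at most $k$, with $Q_k(0)>0$, such that $\langle p_{2k}\rangle=nQ_k(\theta n)$ for all $n\ge1$.
\end{lemma}
\begin{proof}
Take $f_i=y_i^{r-1}G$ in \eqref{parts}, where $r\ge1$ and $G=p_{r_1}\cdots p_{r_\ell}$:
\[
\langle p_rG\rangle=\theta\sum_{i=0}^{r-2}\langle p_ip_{r-2-i}G\rangle+(1-\theta)(r-1)\langle p_{r-2}G\rangle
+\sum_{i=1}^{\ell}r_i\Bigl\langle p_{r+r_i-2}\prod_{j\ne i}p_{r_j}\Bigr\rangle.
\]
By induction on $\sum r_i$, for $\ell\ge1$ the average $\langle G\rangle$ is a polynomial in $n$ of degree at most $\ell+\frac12\sum r_i$, with nonnegative coefficients and no constant term. The second term on the right gives $Q_k(0)\ge(1-\theta)(2k-1)Q_{k-1}(0)$, and $Q_0=1$.
\end{proof}

We use the duality of moments: $M_n(x^{2k})$, as a polynomial in $1/n$, is invariant under $(\beta,n)\mapsto(4/\beta,-\beta n/2)$. See \cite{DE,WF}, and \cite{MW} for GOE and GSE. Rescaling for $\beta<2$, and then duality for $\beta>2$, give
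\begin{equation}\label{moments}
M_n(x^{2k})=\tau_n^kQ_k(1/\tau_n),\qquad
\tau_n=\begin{cases}2/(\beta n),&\beta<2,\\-1/n,&\beta>2.\end{cases}
\end{equation}
In both cases $|\tau_n|=\kappa/(2n)$. Finally, recall that the type of $g=\sum_kg_kx^{2k}$ is
\begin{equation}\label{type}
\sigma_g=\limsup_{k\to\infty}\,(k!\,|g_k|)^{1/k}.
\end{equation}

\section{Moments in complex dimension}\label{SectionMoments}
Here we prove the following theorem.

\begin{theorem}\label{thm:moments}
Let $0<\theta<1$. Locally uniformly in $z\in\C$,
\[
\lim_{k\to\infty}\frac{Q_k(z)}{(2k-1)!!\,(2k)^{z-\theta}}=\frac{\Gamma(1+\theta)}{\Gamma(1+z)}.
\]
\end{theorem}

At the points $z=\theta n$ this follows from Laplace's method. We need it also for $\operatorname{Re}z<0$, where the terms of $Q_k$ cancel. For $\theta=1/2$ an explicit formula and a recursion for $Q_k$ are known \cite{GJ,L}. To treat all $\theta$ we expand in Jack polynomials and show that the one-row diagram dominates. This is in the spirit of the use of character bounds for random surfaces in \cite{G}. The notation is that of the appendix, and $N=2k$.

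\subsection{An exact formula}
Let $|\lambda|=N\ge2$. For a diagram $\nu\subset\lambda$ with $N-2$ boxes put
\[
T(\lambda,\nu)=\sum_{\nu\subset\mu\subset\lambda,\ |\mu|=N-1}\frac{b(\lambda,\mu)}{N}\,\frac{b(\mu,\nu)}{N-1}.
\]
Since $\sum_\mu b(\lambda,\mu)=|\lambda|$, this is the probability of reaching $\nu$ by two random removals of a box (Kerov's cotransition probabilities \cite{Ke}). Put
\[
\eta(\lambda,\nu)=\begin{cases}
1,&\text{if the two boxes of $\lambda/\nu$ lie in one row},\\
-\theta,&\text{if they lie in one column},\\
\dfrac{\theta(1-\theta)}{\delta^2-1+\theta-\theta^2},&\text{otherwise},
\end{cases}
\]
where $\delta$ is the absolute difference of their contents. In the third case $\delta\ge1+\theta$, so $0<\eta\le(1-\theta)/3$. Define numbers $\omega_\lambda$, for even $|\lambda|$, by
\begin{equation}\label{omega}
\omega_\varnothing=1,\qquad\omega_\lambda=\sum_\nu T(\lambda,\nu)\eta(\lambda,\nu)\omega_\nu.
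\end{equation}
The independence of $n$ in the next lemma is known \cite{O}, and the commutator method is that of Lassalle and of \cite{BF}. What we need is the form \eqref{omega} of the answer, with $|\eta|\le1$.

\begin{lemma}\label{lem:omega}
If $|\lambda|=N$ is even and $n\ge N$, then $\langle\Omega_\lambda\rangle=(N-1)!!\,\omega_\lambda$.
\end{lemma}
\begin{proof}
Let $\Delta=\sum_i\partial_i^2+2\theta\sum_{i\ne j}(y_i-y_j)^{-1}\partial_i$. Formula \eqref{parts} with $f_i=\partial_i\Omega_\lambda$ gives $N\langle\Omega_\lambda\rangle=\langle\Delta\Omega_\lambda\rangle$. Since $2\Delta=[E,[E,D]]$, formulas \eqref{operators} give
\[
\Delta\Omega_\lambda=\sum_{\mu,\nu}b(\lambda,\mu)b(\mu,\nu)\bigl(c(\lambda/\mu)-c(\mu/\nu)\bigr)\Omega_\nu.
\]
By induction it suffices to show that, for fixed $\nu$, the mean of $c(\lambda/\mu)-c(\mu/\nu)$ with weights $b(\lambda,\mu)b(\mu,\nu)$ is $\eta(\lambda,\nu)$. In the first two cases there is only one $\mu$, and this is clear.

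In the third case let $s$ be the box in the row of the upper removed box and the column of the lower one. Then $h_\lambda(s)=\delta$. By \eqref{binomial}, the weights of the two orders of removal differ only in the factors that come from $s$. These are
\[
\Bigl(1+\frac1\delta\Bigr)\Bigl(1+\frac{\theta}{\delta-1}\Bigr)
\qquad\text{and}\qquad
\Bigl(1+\frac\theta\delta\Bigr)\Bigl(1+\frac1{\delta-\theta}\Bigr),
\]
according as the upper or the lower box is removed first. Their ratio is
\[
\frac{(\delta+1)(\delta-1+\theta)(\delta-\theta)}{(\delta-1)(\delta+1-\theta)(\delta+\theta)}=\frac{U+V}{U-V},
\qquad U=\delta^3-(1-\theta+\theta^2)\delta,\quad V=\theta(1-\theta).
\]
The differences of contents are $\delta$ and $-\delta$, so the mean is $\delta V/U=\eta(\lambda,\nu)$.
\end{proof}

\begin{lemma}\label{lem:sum}
For $|\lambda|=N=2k\ge2$ let $w_\lambda(z)=\theta N\,[0]_\lambda[z]_\lambda/(H_\lambda H'_\lambda)$. Then for all $z\in\C$
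\begin{equation}\label{jacksum}
Q_k(z)=(N-1)!!\sum_{|\lambda|=N}w_\lambda(z)\omega_\lambda,
\qquad\sum_{|\lambda|=N}|w_\lambda(z)|\le(eN)^{|z|^2/(2\theta)}.
\end{equation}
\end{lemma}
\begin{proof}
Let $n\ge N$ and take the coefficient of $u^N$ in \eqref{cauchy}. Differentiating at $z=0$ gives $p_N/n=\sum_\lambda w_\lambda(\theta n)\Omega_\lambda$. By Lemma~\ref{lem:omega} the first formula holds at $z=\theta n$ for all $n\ge N$, and hence identically.

Setting $y=(1,\dots,1)$ instead, we obtain
\[
\theta N\sum_{|\lambda|=N}\frac{[z]_\lambda[z']_\lambda}{H_\lambda H'_\lambda}=\prod_{i=1}^{N-1}\Bigl(1+\frac{zz'}{\theta i}\Bigr)
\]
for $z'=\theta n$, and hence for all $z'$. (This is the normalization of the $z$-measures \cite{BO}.) Use it for the pairs $(0,0)$ and $(z,\bar z)$. The Cauchy--Schwarz inequality bounds $\sum|w_\lambda(z)|$ by $\prod_{i<N}(1+|z|^2/(\theta i))^{1/2}$, which gives the second formula.
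\end{proof}

\subsection{A uniform bound}
Let $d(\lambda)=|\lambda|-\lambda_1$ be the number of boxes below the first row. Put $q=\max\{\theta,1/3\}$ and $\gamma=(1-q)/4$.

\begin{lemma}\label{lem:decay}
For every integer $L\ge1$ there is a constant $C_L$, depending also on $\theta$, such that for all $\lambda$ of even size $N\ge2$
\[
|\omega_\lambda|\le C_L\,N^{-\gamma\min\{d(\lambda),L\}}.
\]
\end{lemma}
\begin{proof}
Write $d=d(\lambda)$ and $\bar d=\min\{d,L\}$. If $d=0$ then $\omega_\lambda=1$, so assume $d\ge1$. Below, $N$ is large in terms of $L$ and $\theta$ only.

\emph{Step 1.} We claim that
\begin{equation}\label{loss}
\sum_\nu T(\lambda,\nu)|\eta(\lambda,\nu)|\le1-\frac{4\gamma\bar d}{N}.
\end{equation}
We have $|\eta|\le q$ unless the two removed boxes lie in one row. So it is enough to bound the probability of that event by $1-\bar d/N$. Suppose the first removal, from row $i$, gives $\mu$. Let $b$ be the weight \eqref{binomial} of removing a further box from row $i$ of $\mu$, with $b=0$ if this is impossible. It suffices to show that $b\le N-1-\bar d$.

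If $i=1$, then $b\le\prod_{a=1}^{\mu_1-1}(1+1/a)=\mu_1=N-1-d$.

Let $i\ge2$. We may assume $b>N/2$. Since $v=\mu_{i-1}-\mu_i\ge1$, the last box of row $i-1$ of $\mu$ is also removable. If $b'$ is its weight, then $b+b'\le N-1$, so it suffices to show $b'\ge L$. All factors in \eqref{binomial} lie in $[1,2]$. If $v\ge L$, the boxes $(i-1,j)$ with $\mu_i<j<\mu_{i-1}$ already give $b'\ge v\ge L$. If $v<L$, we compare the two products factor by factor. For $j<\mu_i$,
\[
h_\mu(i-1,j)=h_\mu(i,j)+v+\theta\le(L+1)h_\mu(i,j),
\]
and $1+\frac1{(L+1)h}\ge(1+\frac1h)^{1/(L+1)}$ for $h>0$. For $i'\le i-2$ we have $h_\mu(i',\mu_{i-1})\le h_\mu(i',\mu_i)$. The only factor of $b$ not yet matched comes from $(i-1,\mu_i)$ and is at most $2$. Hence
\[
b'\ge(b/2)^{1/(L+1)}\ge(N/4)^{1/(L+1)}\ge L.
\]
This proves \eqref{loss}.

\emph{Step 2.} If $d\le L+1$, then
\begin{equation}\label{drop}
\sum_{\nu:\ d(\nu)<d}T(\lambda,\nu)|\eta(\lambda,\nu)|=O(N^{-2}).
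\end{equation}
Indeed, the number of terms is bounded. The weight of removing a box below the first row has at most $d$ factors, so it is at most $2^d$. If both removed boxes lie below the first row, this gives $T(\lambda,\nu)=O(N^{-2})$. If just one does, they lie in different rows and columns and $\delta\ge N-2d$, so $\eta(\lambda,\nu)=O(N^{-2})$.

\emph{Step 3.} Suppose the lemma holds in size $N-2$. Always $d-2\le d(\nu)\le d$, and $\min\{d(\nu),L\}$ can be smaller than $\bar d$ only if $d\le L+1$. So \eqref{omega}, \eqref{loss} and \eqref{drop} give
\[
|\omega_\lambda|\le C_L(N-2)^{-\gamma\bar d}\Bigl(1-\frac{4\gamma\bar d}{N}+O(N^{2\gamma-2})\Bigr)
=C_LN^{-\gamma\bar d}\Bigl(1-\frac{2\gamma\bar d}{N}+O(N^{2\gamma-2})\Bigr).
\]
Since $\gamma\le1/6$ and $\bar d\ge1$, the last bracket is at most $1$ for $N>N_0$, where $N_0$ does not depend on $C_L$. Choose $C_L\ge1$ to cover the finitely many diagrams with $N\le N_0$.
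\end{proof}

\subsection{Proof of Theorem~\ref{thm:moments}}
Let $|z|\le R$. For the one-row diagram, $\omega_{(N)}=1$ and
\begin{equation}\label{onerow}
w_{(N)}(z)=\prod_{i=1}^{N-1}\frac{i+z}{i+\theta}=N^{z-\theta}\Bigl(\frac{\Gamma(1+\theta)}{\Gamma(1+z)}+o(1)\Bigr)
\end{equation}
uniformly in $z$, by Gauss's product formula for $1/\Gamma$. Formula \eqref{onerow} holds for odd $N$ as well. We must show that the other terms of the sum in \eqref{jacksum} add up to $o(N^{\operatorname{Re}z-\theta})$.

Choose $L$ with $\gamma L>R^2/(2\theta)+R+\theta$. By Lemmas~\ref{lem:sum} and~\ref{lem:decay}, the diagrams with $d(\lambda)\ge L$ contribute $o(N^{-R-\theta})$.

The number of diagrams with $1\le d(\lambda)<L$ is bounded. For each of them, the boxes below the first row contribute a bounded factor to $w_\lambda(z)$, and the numbers $h_\lambda(s)$ in the first row are at least those of the diagram $(\lambda_1)$. Hence $|w_\lambda(z)|\le C|w_{(\lambda_1)}(z)|=O(N^{\operatorname{Re}z-\theta})$. Since $\omega_\lambda=O(N^{-\gamma})$, the theorem follows. \qed

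\section{The range and the kernel of the expansion}\label{SectionKernel}
Put $R_k(z)=Q_k(z)/Q_k(0)$ and $\pi_k(\tau)=\tau^kR_k(1/\tau)$. By Lemma~\ref{lem:poly}, $\pi_k$ is a monic polynomial of degree $k$. Theorem~\ref{thm:moments} gives $(Q_k(0)/k!)^{1/k}\to2$ and
\begin{equation}\label{Rk}
(k+1)^{-z}R_k(z)\longrightarrow\frac{2^z}{\Gamma(1+z)}\qquad\text{locally uniformly in }\C.
\end{equation}
We identify $g=\sum g_kx^{2k}$ with the sequence $a_k=g_kQ_k(0)$. For $r>0$ let $X_r$ be the Banach space of sequences with $\|a\|=\sum_k|a_k|r^{-k}<\infty$. By \eqref{type},
\begin{equation}\label{intersection}
\cE_\sigma=\bigcap_{r>2\sigma}X_r.
\end{equation}
By \eqref{Rk} and the maximum principle, $|\pi_k(\tau)|\le C_\rho\,\rho^k(k+1)^{1/\rho}$ for $|\tau|\le\rho$. Therefore
\[
\Phi a=\sum_ka_k\pi_k
\]
defines a continuous map from $X_r$ to the holomorphic functions on $|\tau|<1/r$. By \eqref{moments}, if $g$ is a polynomial then
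\begin{equation}\label{evaluation}
M_n(g)=(\Phi a)(\tau_n).
\end{equation}

\subsection{Newton series}
Fix a non-integer $r>0$, let $m=\lfloor r\rfloor$, and choose $r'$ with $r<r'<m+1$. We compare the $\pi_k$ with the Newton polynomials
\[
e_j(\tau)=\prod_{l=m+1}^{m+j}\Bigl(\tau+\frac1l\Bigr)=\tau^j\tilde e_j(1/\tau),
\qquad\tilde e_j(z)=\prod_{l=m+1}^{m+j}\Bigl(1+\frac zl\Bigr).
\]
Gauss's formula gives
\begin{equation}\label{ej}
(j+1)^{-z}\tilde e_j(z)\longrightarrow\frac{m!}{\Gamma(m+1+z)}\qquad\text{locally uniformly in }\C.
\end{equation}
Neither $\tilde e_j$ nor the limit vanishes for $|z|<m+1$. So on compact subsets of this disc, uniformly in $j\ge0$,
\begin{equation}\label{twosided}
|\tilde e_j(z)|\asymp(j+1)^{\operatorname{Re}z}.
\end{equation}
As for $\Phi$, the formula $\Psi a=\sum_ja_je_j$ defines a continuous map from $X_r$ to the holomorphic functions on $|\tau|<1/r$. The next lemma is classical interpolation theory.

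\begin{lemma}\label{lem:newton}
The map $\Psi$ is injective, and $F=\Psi a$ implies
\begin{equation}\label{coefficient}
a_j=\frac1{2\pi i}\oint_{|\tau|=1/r'}\frac{F(\tau)}{e_{j+1}(\tau)}\,d\tau.
\end{equation}
Its range contains every function holomorphic near the closed disc $|\tau|\le1/r$.
\end{lemma}
\begin{proof}
The contour encloses all zeros of $e_{j+1}$, so $\frac1{2\pi i}\oint e_k/e_{j+1}\,d\tau=\delta_{jk}$. This gives \eqref{coefficient}. Now let $F$ be holomorphic near $|\tau|\le\rho$, where $\rho>1/r$, and define $a_j$ by \eqref{coefficient}. Moving the contour to $|\tau|=\rho$ and using \eqref{twosided}, we get $|a_j|\le C\rho^{-j}(j+1)^{1/\rho}$. Thus $a\in X_r$. For $|\tau|<1/r$, Hermite's remainder formula reads
\[
F(\tau)-\sum_{j<J}a_je_j(\tau)=\frac1{2\pi i}\oint_{|\zeta|=\rho}\frac{e_J(\tau)}{e_J(\zeta)}\,\frac{F(\zeta)}{\zeta-\tau}\,d\zeta.
\]
The right side is $O((r\rho)^{-J}J^{2r})$, which tends to zero.
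\end{proof}

\subsection{The index}
Write $\pi_k=\sum_{j\le k}A_{jk}e_j$. The matrix $A$ is upper triangular with $A_{kk}=1$.

\begin{proposition}\label{prop:index}
The matrix $A$ defines a bounded operator from $X_r$ onto $X_r$, whose kernel has dimension $m$. Moreover, $\Phi=\Psi A$.
\end{proposition}
\begin{proof}
Substituting $z=1/\tau$ in \eqref{coefficient}, we find for $0\le l\le k$
\[
A_{k-l,k}=\frac1{2\pi i}\oint_{|z|=r'}\frac{R_k(z)}{\tilde e_{k-l+1}(z)}\,\frac{dz}{z^{l+1}}.
\]
Since $1\le(k+1)/(k-l+1)\le l+1$, formulas \eqref{Rk} and \eqref{twosided} give
\begin{equation}\label{dominate}
|A_{k-l,k}|\le C(l+1)^{r'}(r')^{-l}.
\end{equation}
For fixed $l$, by \eqref{Rk} and \eqref{ej}, $A_{k-l,k}$ converges as $k\to\infty$ to the Taylor coefficient $\varphi_l$ of the entire function
\[
\varphi(z)=\frac{2^z\,\Gamma(m+1+z)}{m!\,\Gamma(1+z)}=2^z\prod_{j=1}^m\Bigl(1+\frac zj\Bigr).
\]

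The norm of a matrix $B$ on $X_r$ is $\sup_k\sum_j|B_{jk}|r^{k-j}$. As $r<r'$, \eqref{dominate} shows that $A$ is bounded. The identity $\Phi=\Psi A$ holds on finite sequences, and hence on $X_r$. Let $S$ be the shift $(Sa)_j=a_{j+1}$. Then $\varphi(S)$ is the upper triangular matrix with entries $\varphi_{k-j}$. By dominated convergence,
\[
\sum_{l=0}^k|A_{k-l,k}-\varphi_l|\,r^l\longrightarrow0\qquad(k\to\infty).
\]
So $A-\varphi(S)$ is a norm limit of matrices with finitely many nonzero columns, and is compact.

The operator $2^S$ is invertible. Let $1\le j\le m$, so that $j<r$. The kernel of $j+S$ is spanned by $((-j)^k)_{k\ge0}\in X_r$. The forward shift $S'$ has norm $1/r$ and $SS'=1$, so $(j+S)S'=1+jS'$ is invertible and $j+S$ is onto. Thus $\varphi(S)$ is Fredholm of index $m$, and so is $A$.

The range of $A$ is therefore closed. It contains all finite sequences, because $A$ is triangular with unit diagonal. Hence $A$ is onto, and its kernel has dimension $m$.
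\end{proof}

\subsection{GOE and GSE case}
The arguments of this subsection apply to every $\beta\ne2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $g\in\cE_\sigma$ and $n>\kappa\sigma$. The function $\sum|g_k|x^{2k}$ has type at most $\sigma<\beta n/4$, so we may integrate the Taylor series of $g$ term by term. Since $|\tau_n|<1/(2\sigma)$, this extends \eqref{evaluation} to $g$. Thus (i) holds with
\[
F_g(t)=(\Phi a)(\pm\kappa t/2),
\]
where the sign is that of $2-\beta$. Uniqueness follows from the identity theorem.

Let $m=\lfloor2\sigma\rfloor$ and let $r$ run over the interval $(2\sigma,m+1)$. By Lemma~\ref{lem:newton} and Proposition~\ref{prop:index}, the kernel of $\Phi$ on $X_r$ has dimension $m$. These kernels are nested, so they are all one space $K$. By \eqref{intersection}, $K\subset\cE_\sigma$. This proves (iii).

Let $F$ be holomorphic for $|\tau|<1/(2\sigma)$. For every such $r$ the same two results give $a^{(r)}\in X_r$ with $\Phi a^{(r)}=F$ near $0$. Any two of these sequences differ by an element of $K\subset\cE_\sigma$. So each of them lies in all the spaces $X_r$ with $r>2\sigma$, that is, in $\cE_\sigma$. This proves (ii).
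\end{proof}

\subsection{GSE case}
Now let $\beta>2$, so that $\tau_n=-1/n$.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Keep $m$ and $K$ as above. By Theorem~\ref{thm:main}(ii), it suffices to show that $(M_n)_{n\in I}$ maps $K$ onto $\C^I$. If it does not, some nontrivial combination $\Lambda=\sum_{n\in I}\alpha_nM_n$ vanishes on $K$.

Choose $r\in(2\sigma,m+1)$ with $r<\beta n/2$ for all $n\in I$. For $a\in X_r$ and real $x$,
\[
|g(x)|\le\|a\|\sum_k\frac{r^kx^{2k}}{Q_k(0)},
\]
and the sum has type $r/2<\beta n/4$. So $\Lambda$ is a bounded functional on $X_r$. It vanishes on the kernel of the surjective operator $A$, and the open mapping theorem gives $|\Lambda(a)|\le C\|Aa\|$.

Apply this to the finite sequence $a$ with $\Phi a=e_j$, for which $\|Aa\|=r^{-j}$. By \eqref{evaluation},
\[
\Bigl|\sum_{n\in I}\alpha_ne_j(-1/n)\Bigr|\le Cr^{-j}\qquad\text{for all }j.
\]
Every $n\in I$ satisfies $n\le m$, so \eqref{twosided} gives $|e_j(-1/n)|\asymp n^{-j}(j+1)^{-n}$. As $j\to\infty$, the smallest $n$ with $\alpha_n\ne0$ dominates the sum. Since $n<r$, this is a contradiction.
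\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
Let $\beta\ne2$, and let $K_\sigma$ be the kernel in $\cE_\sigma$. By Theorem~\ref{thm:main}(iii), $K_\sigma=K_{\lfloor2\sigma\rfloor/2}$.

(a) The zeros of $F_g$ accumulate at $0$, so $g\in K_\sigma=\{0\}$.

(b) The set $K_{m/2}\setminus K_{(m-1)/2}$ is nonempty, and its elements have type exactly $m/2$. For $\beta>2$ apply Theorem~\ref{thm:free} with $\sigma=m/2$, $F=0$ and $\xi_m=1$. The resulting function cannot have smaller type, since Theorem~\ref{thm:main}(i) would then give $M_m(g)=0$.

(c) If the radius were larger, Theorem~\ref{thm:main}(ii) would give $f$ with $\sigma_f<\sigma_g$ and $F_f=F_g$. Then $g-f\in K_{\sigma_g}$ would have type at most $\lfloor2\sigma_g\rfloor/2<\sigma_g$, which is impossible. \qed

\section{Test functions bounded on the real line}\label{SectionBounded}
Here we prove Theorem~\ref{thm:bounded}. For an entire function $f$ of finite type that is bounded on $\R$, put
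\[
B(f)=\sup_{x\in\R}|f(x)|+\sup_{x\in\C}|f(x)|e^{-|x|^2\chi(|x|)}<\infty.
\]

\subsection{GUE case}
By \cite[Theorem 2.5]{HT},
\[
\psi_n(s):=M_n(\cos sx)=e^{-s^2/(2n)}\,{}_1F_1(1-n;2;s^2/n).
\]
The confluent hypergeometric equation gives (cf.\ \cite[(2.5)]{K})
\[
(s^3\psi_n')'+4s^3\psi_n=n^{-2}s^5\psi_n.
\]
In the variable $s^2/2$ this is the radial equation for the spherically symmetric states of the hydrogen atom, and we use their familiar orthogonality. Each $\psi_n$ is a polynomial times a Gaussian, so
\[
(n^{-2}-m^{-2})\int_0^\infty\psi_n\psi_m\,s^5ds=\Bigl[s^3(\psi_n'\psi_m-\psi_n\psi_m')\Bigr]_0^\infty=0.
\]
Define
\[
u_m(x)=\Bigl(\int_0^\infty\psi_m(s)^2s^5ds\Bigr)^{-1}\int_0^\infty\cos(sx)\,\psi_m(s)\,s^5ds.
\]
This function is even, entire and bounded on $\R$. It has type at most $m/2$, because the integrand is bounded by a polynomial in $s$ times $e^{s|x|-s^2/(2m)}$. By Fubini's theorem, $M_n(u_m)=\delta_{nm}$. In particular $B(u_m)\ge1$. The function
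\[
g=\sum_{m\ge1}\frac{e^{-m}u_m}{B(u_m)}
\]
belongs to $\mathcal B_\chi$, and $M_n(g)=e^{-n}/B(u_n)$. This proves (i).

\subsection{GOE and GSE case}
Let $\beta\ne2$ and $v_m(x)=e^{-(m+1/4)x^2}$ for $m\ge1$. By Corollary~\ref{cor}(c), the radii of convergence of $F_{v_m}$ tend to zero. The numbers
\[
C_{m,J}=\sup_{n\ge1}\,n^J\Bigl|M_n(v_m)-\sum_{j<J}c_j(v_m)n^{-j}\Bigr|
\]
are finite, and $|c_J(v_m)|\le C_{m,J}$. Put $\varepsilon_m=2^{-m}\bigl(B(v_m)+\sum_{J\le m}C_{m,J}\bigr)^{-1}$. Then $\sum_m\varepsilon_mC_{m,J}<\infty$ for each $J$. So, for $\xi\in\ell^\infty$, the means of $g_\xi=\sum_m\xi_m\varepsilon_mv_m$ have an asymptotic expansion, and its coefficients $c_j(g_\xi)=\sum_m\xi_m\varepsilon_mc_j(v_m)$ are continuous in $\xi$. If $\|\xi\|_\infty\le1$, then $g_\xi\in\mathcal B_\chi$.

Suppose all these expansions had positive radius of convergence. The closed, convex, symmetric sets
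\[
\{\xi:\ |c_j(g_\xi)|\le l^{\,j+1}\text{ for all }j\},\qquad l=1,2,\dots,
\]
would cover $\ell^\infty$. By Baire's theorem one of them would contain a ball centred at $0$. Every $F_{v_m}$ would then have radius at least $1/l$, a contradiction. This proves (ii).

\appendix
\section{Some properties of Jack polynomials}
For a box $s=(i,j)$ of a Young diagram $\lambda$, with transpose $\lambda'$, define the content $c(s)$ and the number $h_\lambda(s)$ by
\[
c(s)=(j-1)-\theta(i-1),\qquad h_\lambda(s)=(\lambda_i-j)+\theta(\lambda'_j-i).
\]
Put
\[
H_\lambda=\prod_{s\in\lambda}(h_\lambda(s)+1),\qquad
H'_\lambda=\prod_{s\in\lambda}(h_\lambda(s)+\theta),\qquad
(z)_\lambda=\prod_{s\in\lambda}(z+c(s)).
\]
For $\lambda\ne\varnothing$ let $[z]_\lambda$ be the polynomial $(z)_\lambda/z$.

For $\lambda$ with at most $n$ rows, let $P_\lambda(y_1,\dots,y_n)$ be the monic Jack polynomial with parameter $1/\theta$, and let $\Omega_\lambda=P_\lambda/P_\lambda(1,\dots,1)$. One has $P_\lambda(1,\dots,1)=(\theta n)_\lambda/H'_\lambda$. The Cauchy identity and the specialization formula \cite[VI.10]{M} give
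\begin{equation}\label{cauchy}
\prod_{i=1}^n(1-uy_i)^{-z}=\sum_\lambda u^{|\lambda|}\frac{(z)_\lambda(\theta n)_\lambda}{H_\lambda H'_\lambda}\,\Omega_\lambda(y).
\end{equation}
The operators
\[
E=\sum_i\partial_i,\qquad D=\sum_iy_i^2\partial_i^2+2\theta\sum_{i\ne j}\frac{y_i^2}{y_i-y_j}\partial_i
\]
act as follows \cite[(2.13a), (2.13e)]{BF}:
\begin{equation}\label{operators}
E\Omega_\lambda=\sum_\mu b(\lambda,\mu)\Omega_\mu,\qquad
D\Omega_\lambda=\Bigl(2\theta(n-1)|\lambda|+2\sum_{s\in\lambda}c(s)\Bigr)\Omega_\lambda.
\end{equation}
Here $\mu$ runs over the diagrams obtained from $\lambda$ by removing one box, and $b(\lambda,\mu)$ is the generalized binomial coefficient. If the removed box is $(i,j)$, then
\begin{equation}\label{binomial}
b(\lambda,\mu)=\prod_{j'<j}\Bigl(1+\frac1{h_\lambda(i,j')}\Bigr)\prod_{i'<i}\Bigl(1+\frac{\theta}{h_\lambda(i',j)}\Bigr).
\end{equation}
This formula is the Pieri rule \cite[VI, (6.24)]{M}, since $b(\lambda,\mu)H_\mu/H_\lambda$ is the coefficient of $P_\lambda$ in $p_1P_\mu$ by \cite[(3.4)]{BF}. Evaluating the first formula of \eqref{operators} at $(1,\dots,1)$ and using homogeneity gives $\sum_\mu b(\lambda,\mu)=|\lambda|$.

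\end{document}
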